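# One Entry per Column: Row Thresholds for Restricted-Sampling Subspace Recovery with Generic I.I.D. Columns

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how severely sampling can be restricted before the column space of a noisy matrix of known rank $r\ge2$ can no longer be estimated consistently. We assume that the columns are i.i.d., and that the subspace and the moments of the column distribution are generic, which excludes Gaussian columns. If the noise law is known, one entry per column suffices once the number of rows reaches $D_r+1$, where $D_r=\frac12\left[\binom{2r+2}{r}-r^2-1\right]$. With more than $r$ and fewer than $D_r$ rows no algorithm succeeds, even without noise. An unknown noise law costs at most $r+1$ additional rows. For a fixed number $m\ge2$ of entries per column and the worst sampling restrictions, we determine the logarithm of the required number of rows asymptotically in $r$.**

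## I. Introduction

Low-rank matrix completion asks for the unobserved entries of a rank-$r$ matrix. When columns are plentiful, the main task is to learn the column space $S$, since a column can then be completed from $r$ of its entries.

Pimentel-Alarcón and Nowak [1] studied this task when only certain sets of rows can be sampled together. In their example, children rate toys but cannot rate wines. Their algorithm estimates the restrictions of $S$ to sets of $r+1$ rows and stitches them together. It is consistent for almost every matrix, provided that the allowed sets satisfy an overlap condition. Stitching cannot work without this condition [2].

We ask how far the condition can be relaxed when all columns come from one population. For generic populations and sufficiently many rows, it can be removed entirely: no two entries of a column need ever be seen together. The required number of rows is about $2\cdot4^r/\sqrt{\pi r}$. When the noise law is known, we determine it to within one row for every $r\ge2$. The lower bound constructs different subspaces whose observations have exactly the same distribution.

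### Organization of the paper

Section II gives the model, the estimator and the results. Section III relates them to earlier work, Section IV contains the proofs, and Section V works out examples.

## II. Model, algorithm and main results

Let $d>r\ge2$, with $r$ known. Let $\mathbf U\in\mathbb R^{d\times r}$ be a basis of $S$, with rows $u_1,\dots,u_d$. The columns of $\mathbf X$ are $\mathbf U\theta$, where the vectors $\theta$ are i.i.d. with an unknown law $\mu$ on $\mathbb R^r$. We sample
$$\mathbf Y=\mathbf X+\mathbf Z,$$
where $\mathbf Z$ is independent of $\mathbf X$ and has i.i.d. centered entries. All moments are assumed finite.

Each column is sampled once, on a set from a family $\Upsilon\subset2^{\{1,\dots,d\}}$. The choice of set may depend on the earlier columns. Our only assumption on $\Upsilon$ is the following.

**A($m$)** Every row belongs to a member of $\Upsilon$ with at least $m$ elements.

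A statement holds for *almost every* (a.e.) $(\mathbf U,\mu)$ if, for some $k$, it holds whenever $\mathbf U$ and the moments of $\mu$ of orders $1,\dots,k$ avoid a Lebesgue null set. We call $S$ *recoverable* if some algorithm estimates it consistently for a.e. $(\mathbf U,\mu)$ as the number of columns grows.

A law is *regular* if it has a positive smooth density on a compact convex body whose boundary is smooth and positively curved. Polynomial perturbations of the density show that regular laws realize an open set of moment vectors, to any order.

Let $f_k(u)$ be the $k$th cumulant of $\langle u,\theta\rangle$. It is a form of degree $k$ in $u$. Let $\zeta_k$ be the $k$th cumulant of the noise, so $\zeta_1=0$. For a column $\mathbf y$ and a set $\omega$ of $m$ rows, the $k$th cumulant of $\langle t,\mathbf y_\omega\rangle$ is
$$f_k(\mathbf U_\omega^{\mathsf T}t)+\zeta_k\sum_{j=1}^m t_j^k. \tag{1}$$
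Write $F=(f_k)_k$, and let $\Psi(\mathbf U,F,\zeta)$ list the coefficients of (1) for the sampled sets and $k\le\ell$. If the noise law is known, $\zeta$ is held at its true value.

> **Algorithm 1: Cumulant matching with parameters $m,\ell$**
>
> - Cover the rows by sets $\omega_1,\dots,\omega_B$ of size $m$. Each must lie in a member of $\Upsilon$ and contain a row missed by its predecessors.
> - Observe $n$ fresh columns on each set, discarding surplus entries. Let $\hat\Psi$ list their sample cumulants up to order $\ell$.
> - Among the real triples satisfying $\hat{\mathbf U}^{\mathsf T}\hat{\mathbf U}=\mathbf I$ and $\|\Psi(\hat{\mathbf U},\hat F,\hat\zeta)-\hat\Psi\|\le(\log n)/\sqrt n$, minimize $\|\hat F\|^2+\|\hat\zeta\|^2$.
> - Return $\hat S=\operatorname{span}\hat{\mathbf U}$, or any subspace if no triple is feasible.

We say that the algorithm *succeeds* if the orthogonal projections onto $\hat S$ and $S$ differ by $O((\log n)/\sqrt n)$ almost surely. The constant may depend on the instance.

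Our first result concerns the most restrictive sampling possible. Put
$$D_r=\frac12\left[\binom{2r+2}{r}-r^2-1\right].$$

**Theorem 1.** *Let $\Upsilon$ consist of the $d$ singletons, and let the noise law be known.*

*(i) If $d<D_r$, then for a.e. $(\mathbf U,\mu)$ with $\mu$ regular, infinitely many $r$-dimensional subspaces, each with a regular law, produce the same distribution of observations. Moreover, $S$ is not recoverable, even if $\mathbf Z=0$.*

*(ii) If $d\ge D_r$, then for a.e. $(\mathbf U,\mu)$ only finitely many $r$-dimensional subspaces are compatible with the first $r+2$ moments of the entries.*

*(iii) If $d\ge D_r+1$, then for a.e. $(\mathbf U,\mu)$ only $S$ is compatible, and Algorithm 1 succeeds with $m=1$ and $\ell=r+2$.*

*If the noise law is unknown, (ii) and (iii) hold with $D_r+r+1$ in place of $D_r$.*

By discarding entries, part (iii) applies to every $\Upsilon$ that covers the rows.

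Our second result concerns larger sets. Let $K$ and $L$ be the least positive integers such that
$$\binom{m+K}{m}>mr,\qquad \binom{m+L}{m}>m(r+m^2+1).$$

**Theorem 2.** *Let $2\le m\le r/2$.*

*(i) Suppose $\Upsilon$ partitions the rows into $B$ sets of size $m$, where*
$$r^2<B\le\binom{r-m+K}{K}\Big/\binom{m-1+K}{K}.$$
*Then the conclusions of Theorem 1(i) hold.*

*(ii) Suppose $d\ge2m\binom{r+L}{L}$ and $\Upsilon$ satisfies A($m$). Then Algorithm 1 with $\ell=L$ succeeds for a.e. $(\mathbf U,\mu)$, even if the noise law is unknown.*

For a known noise law, let $d^\star(r,m)$ be the least integer above $r$ such that $S$ is recoverable whenever $d\ge d^\star(r,m)$ and A($m$) holds.

**Corollary 1.** *We have $d^\star(r,1)\in\{\lceil D_r\rceil,\lceil D_r\rceil+1\}$. For fixed $m\ge2$ and $r\to\infty$,*
$$\log d^\star(r,m)\sim\left(1-\frac1m\right)(m\cdot m!\cdot r)^{1/m}\log r.$$

Thus a second entry per column lowers the threshold from $4^{r+o(r)}$ to $r^{(1+o(1))\sqrt r}$.

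Completion follows as in [1]. Suppose Algorithm 1 succeeds and some set $\upsilon$ of $r$ rows can be sampled. For a.e. $\mathbf U$ and any column observed on $\upsilon$, the estimate $\hat{\mathbf U}\hat{\mathbf U}_\upsilon^{-1}\mathbf y_\upsilon$ converges to the one computed from the true subspace.

## III. What we gain by using higher moments

The overlap condition in [1] asks for $d-r$ allowed sets of size $r+1$, any $j$ of which cover at least $j+r$ rows. Its necessity comes from [2], where the data are the restricted subspaces alone. Columns from a common population also reveal the *distribution* within each restriction, and this is the information we use.

Second moments already allow fewer than $r+1$ entries per column. Two entries suffice when all pairs of rows can be sampled [3, 4]; see also [5]. These methods need to observe products of different entries. Gonen et al. [3] show by a symmetric rank-one example that one entry is insufficient in the worst case. Theorem 1 determines, up to one row, when it is sufficient generically.

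The closest earlier work is on tomography with unknown viewing directions, since the law of an entry is a projection of $\mu$. Goncharov [6] showed how to recover the directions of seven or more projections of a planar density, and Basu and Bresler [7] developed uniqueness theorems from moment relations. The idea of recovering directions from moments comes from that literature. These results concern unit vectors in the plane, whereas here the dimension is arbitrary and the lengths are unknown. Distribution matching has also been used to identify shared components of unpaired linear mixtures [8]. To our knowledge, neither the threshold $D_r$ nor the asymptotics in Corollary 1 were known.

A parameter count suggests the value $D_r$. The main difficulties are to prove that the moment equations are independent, and to turn matching moments into matching probability laws. The first is an interpolation problem for a normal sheaf, of the kind studied for curves in [9]. For the second we use products of directional derivatives, the classical source of invisible functions in tomography [10].

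The gain has limits. Gaussian coefficients, as in the experiments of [1], are not generic. Our estimator solves a nonconvex problem, and we do not bound its running time or the constant in its error rate.

## IV. Proofs

In Sections IV-A and IV-B we work over $\mathbb C$, and *generic* means outside a proper algebraic subset. Such a subset meets the real parameters in a null set. Moments and cumulants are related by a polynomial bijection with polynomial inverse, so either can be used to define "a.e."

We use three standard facts.

**F1** For a polynomial map $\Psi$ on a complex vector space and a generic point $p$, the differential of $\Psi$ has its maximal rank at every point of $\Psi^{-1}(\Psi(p))$ [11, III.10].

**F2** If $q,q'$ are coprime nonconstant forms, every associated prime of the ideal $(q,q')$ has height two [12, Ch. 18].

**F3** The group of invertible upper triangular matrices has a fixed point on any nonempty projective variety on which it acts algebraically [13, §10].

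Let $P_k$ be the space of forms of degree $k$ in $r$ variables, of dimension $p_k=\binom{r+k-1}{k}$. Then
$$\sum_{k=1}^{r+2}p_k=2D_r+r^2,\qquad p_{r+2}\le D_r\le p_{r+3}. \tag{2}$$
For the first inequality, $2D_r-2p_{r+2}=\frac1{r+2}\binom{2r+2}{r+1}-(r^2+1)$. This vanishes at $r=2$. When $r$ increases by one, its first term at least doubles and its second at most doubles. The second inequality follows from $p_{r+3}=\frac r{r+3}\binom{2r+2}{r}$ for $r\ge3$, and reads $5\le6$ for $r=2$.

### A. Independence of the cumulant equations

Let $I=\{1,\dots,r+2\}$ if $m=1$, and $I=\{2,\dots,L\}$ if $2\le m\le r/2$. Unless stated otherwise, $F$ and $\Psi$ now involve only the orders in $I$.

A change of basis $u_i\mapsto A^{-1}u_i$, $F\mapsto F\circ A$ preserves $\Psi$. We will show that changes of basis account for the whole kernel of its differential.

For $m\times r$ matrices $V$ and $W$, define
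$$J(V)W=\big(\nabla f_k(V^{\mathsf T}t)\cdot W^{\mathsf T}t\big)_{k\in I}.$$
This is the derivative of (1) with respect to the sampled rows. Given $v_1,\dots,v_{m-1}\in\mathbb C^r$, let $V_x$ have rows $v_1,\dots,v_{m-1},x$.

**Lemma 1.** *For generic $F,v_1,\dots,v_{m-1}$, the map $J(V_x)$ is injective for $x$ outside an algebraic set of codimension at least two. If $m=1$ and $r\ge3$, the codimension is at least three.*

*Proof.* It suffices to bound the codimension of the bad pairs $(F,V)$ and pass to a generic fiber.

Let $m=1$. For fixed $x\ne0$, the linear map $F\mapsto J(x)$ is onto the $|I|\times r$ matrices. The rank-deficient ones have codimension $|I|-r+1=3$, and the condition $x=0$ has codimension $r$.

Let $m\ge2$. Rank-deficient $V$ have codimension $r-m+1\ge2$, so fix $V$ of rank $m$ and choose coordinates with $V=[\mathbf I\ \ 0]$. Writing $W^{\mathsf T}t=(At,A't)$, the $k$th component of $J(V)W$ is
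$$(At)\cdot\nabla q_k+\sum_{a=1}^{r-m}(A't)_a\,h_{k,a}.$$
Here $q_k=f_k(t,0)$ and $h_{k,a}=\partial_{m+a}f_k(t,0)$ can be prescribed independently.

Let $c(\rho)$ count the monomials in $t$ of degrees $2,\dots,L$ that involve at least one of $t_1,\dots,t_\rho$. The definition of $L$ gives $c(m)\ge m(r+m^2)$. Averaging over the choice of $\rho$ variables gives $c(\rho)\ge\rho(r+m^2)$.

If $A'$ has rank $\rho\ge1$, then $J(V)W=0$ imposes at least $c(\rho)$ independent linear conditions on $F$. Up to scaling, these $W$ form a family of dimension $\rho(r-\rho)+m^2-1$. The corresponding $F$ therefore have codimension at least $\rho^2+1\ge2$.

If $A'=0$ and $A\neq0$, the operator $q\mapsto(At)\cdot\nabla q$ has rank at least $c(1)$. Indeed, for scalar $A$ it is injective. Otherwise $A_{m1}\ne0$ in some basis, and diagonal conjugation and rescaling degenerate the operator to $t_1\partial_m$, which has rank $c(1)$. Rank cannot increase in a limit. The corresponding $F$ thus have codimension at least $c(1)-m^2+1\ge2$. ∎

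A *direction* is a perturbation $(G,\eta)$ of $(F,\zeta)$, with $G=(g_k)_{k\in I}$ and $\eta_1=0$. It is *absorbed at $V$* if
$$\Big(g_k(V^{\mathsf T}t)+\eta_k\sum_jt_j^k\Big)_{k\in I}\in\operatorname{im}J(V).$$
It is *trivial* if $\eta=0$ and, for some matrix $A$, we have $g_k(x)=\nabla f_k(x)\cdot Ax$ for all $k$. Trivial directions are absorbed everywhere. By Lemma 1 they form a space of dimension $r^2$.

**Lemma 2.** *Let $F,v_1,\dots,v_{m-1}$ be generic. A polynomial vector that lies in $\operatorname{im}J(V_x)$ for generic $x$ equals $J(V_x)\xi(x)$ for a polynomial $\xi$. A direction absorbed at $V_x$ for generic $x$ is trivial.*

*Proof.* By Cramer's rule, the unique solution $\xi$ is rational and has no pole where $J(V_x)$ is injective. The poles of a rational function form a hypersurface, so Lemma 1 makes $\xi$ polynomial.

For an absorbed direction, set $t=(0,\dots,0,1)$. This gives $g_k(x)+\eta_k=\nabla f_k(x)\cdot\xi_m(x)$, where $\xi_m$ is the last row of $\xi$. Setting $x=0$ gives $\eta_k=0$ for $k\ge2$. The terms of degree $k$ give $g_k=\nabla f_k\cdot Ax$, where $Ax$ is the linear part of $\xi_m$. ∎

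Lemma 2 will show that each new set removes at least one dimension. To reach $D_r$, each row must remove two. The next lemma identifies the only possible obstruction.

**Lemma 3.** *Let $\Gamma\subset\mathbb C(x)^2$ be a finite-dimensional complex vector space. Suppose that $\dim_{\mathbb C}(\Gamma\cap\mathcal L)\le p$ for every one-dimensional $\mathbb C(x)$-subspace $\mathcal L$. If $d\ge\max(p,\frac12\dim\Gamma)$, then no nonzero element of $\Gamma$ vanishes at $d$ generic points.*

*Proof.* Let $\Gamma_j$ be the subspace vanishing at $j$ generic points. Its dimension, and the dimension of its $\mathbb C(x)$-span, do not depend on the generic choice. Suppose $\Gamma_d\ne0$.

If $\Gamma_j$ spans $\mathbb C(x)^2$, one more generic point lowers its dimension by two. Since $2d\ge\dim\Gamma$, this cannot happen for all $j<d$. Hence $\Gamma_{d-1}$ spans a line, and $\Gamma_d$ spans the same line.

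By symmetry, the line spanned by $\Gamma_d$ is determined by any $d-1$ of the $d$ points. Take $2d$ generic points and replace the first $d$ by the last $d$, one at a time. The line never changes. Fixing the last $d$ points, we obtain a single line $\mathcal L$ containing $\Gamma_d$ for generic choices of the first $d$.

But $\Gamma\cap\mathcal L$ is a fixed space of dimension at most $d$, and each generic point lowers the dimension of a nonzero space. So $\Gamma_d=0$, a contradiction. ∎

**Lemma 4.** *Under the hypotheses of Theorem 1(ii), including its unknown-noise version, or of Theorem 2(ii), the kernel of the differential of $\Psi$ at a generic point consists of the infinitesimal changes of basis.*

*Proof.* It suffices to show that a direction absorbed at every $\mathbf U_{\omega_b}$ is trivial. After subtracting a change of basis, a kernel vector then moves only $\mathbf U$, and it vanishes because each $J(\mathbf U_{\omega_b})$ is injective.

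Let $\gamma_b$ be the generic dimension of the space of directions absorbed at the first $b$ sets, modulo trivial ones. It is the minimum of this dimension over the parameters for which the maps $J$ are injective. We claim that
$$\gamma_b\le\max(\gamma_{b-1}-1,\,0). \tag{3}$$
Indeed, fix a nontrivial direction absorbed at the first $b-1$ sets. The set $\omega_b$ contains a new row. By Lemma 2, the direction is not absorbed at $\mathbf U_{\omega_b}$ when that row is generic.

*The case $m\ge2$.* We have $\gamma_0\le\binom{r+L}{L}+L\le d/m\le B$, so (3) suffices.

*The case $m=1$, $r=2$, known noise.* The proofs of Lemmas 1 and 2 also apply to $I=\{1,2,3\}$, where $\gamma_0=2+3+4-4=5=D_2$. So five rows force $(g_1,g_2,g_3)$ to be trivial. Subtracting a trivial direction, we may take it to be zero. The first three rows of $J(u_i)$ have rank two, so absorption now forces $g_4(u_i)=0$. A binary quartic that vanishes at five generic points is zero.

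*The case $m=1$, $r\ge3$, known noise.* Let $\Gamma$ be the space of directions modulo trivial ones. By (2), $\dim\Gamma=2D_r$. Choose a rational $2\times(r+2)$ matrix $Q(x)$ whose kernel is $\operatorname{im}J(x)$ for generic $x$. By Lemma 2, the map $G\mapsto QG$ embeds $\Gamma$ in $\mathbb C(x)^2$, and absorption at a generic point becomes vanishing. By (2) and Lemma 3, it remains to prove
$$\dim(\Gamma\cap\mathcal L)\le p_{r+2}\quad\text{for every line }\mathcal L. \tag{4}$$

Fix a nontrivial $G$ with $QG\in\mathcal L$. Every element of $\Gamma\cap\mathcal L$ has the form $QG'=\varphi\,QG$ with $\varphi$ rational. With $T_\lambda=\operatorname{diag}(\lambda^k)_{k\in I}$, we have $G(\lambda x)=T_\lambda G(x)$, likewise for $G'$, and $\operatorname{im}J(\lambda x)=T_\lambda\operatorname{im}J(x)$. Therefore $\varphi(\lambda x)=\varphi(x)$.

Write all these functions $\varphi$ over their least common denominator $q$, a form of some degree $a$. Their numerators lie in $P_a$, so it suffices to show $a\le r+2$. Assume $a\ge1$. A generic numerator $q'$ is coprime to $q$. For the corresponding $G'$, Lemma 2 gives
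$$qG'-q'G=J\xi$$
with $\xi$ polynomial.

By Cramer's rule, every $r\times r$ minor of $J$ multiplies each entry of $\xi$ into $(q,q')$. By Lemma 1 these minors generate an ideal of height at least three. By F2, this ideal lies in no associated prime of $(q,q')$. Hence the entries of $\xi$ belong to $(q,q')$. Writing $\xi=q\xi'-q'\xi''$, we obtain
$$q\,(G'-J\xi')=q'\,(G-J\xi'').$$
So $q$ divides each entry of $G-J\xi''$, and hence each homogeneous part of each entry. In particular it divides $g_k-\nabla f_k\cdot Ax$, where $Ax$ is the linear part of $\xi''$. Since $G$ is nontrivial, one of these forms is nonzero. Its degree is at most $r+2$, which proves (4).

*The case $m=1$, unknown noise.* After $\lceil D_r\rceil$ rows, all absorbed directions with $\eta=0$ are trivial. Since $\eta$ has $r+1$ free coordinates, (3) finishes the proof with $r+1$ more rows. ∎

### B. The upper bounds

*Finiteness.* By F1 and Lemma 4, the fiber of $\Psi$ through a generic point is a smooth variety of dimension $r^2$. Its points with $\operatorname{rank}\mathbf U'=r$ form orbits of dimension $r^2$ under changes of basis. Each orbit contains a dense open part of an irreducible component, so there are finitely many orbits. No condition on $\zeta$ is needed, because changing $\zeta$ only translates $\Psi$. This proves Theorem 1(ii).

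For $m=1$, every point of this fiber has $\operatorname{rank}\mathbf U'=r$. Otherwise some linear form would vanish on all rows of $\mathbf U'$. Its multiples would give a kernel of dimension at least $\binom{2r+1}{r}>r^2$.

*Uniqueness for $m\ge2$.* The finite list of candidate subspaces does not depend on $f_1$. The first cumulants reveal $\mathbf U\,\mathbb E\theta$, which must lie in every compatible subspace. For a.e. $\mathbb E\theta$, this vector avoids the finitely many proper subspaces $S\cap S'$ with $S'\ne S$.

*Uniqueness for $m=1$.* For generic $F$, the form $f_2$ is nondegenerate, and two further properties hold.

First, $f_1,\dots,f_r$ have no common nonzero root. Hence $\mathbb C[x]$ is integral over $\mathbb C[F]$.

Second, for generic $u$, the equation $F(v)=F(u)$ implies $v=u$. If $v$ is not a multiple of $u$, the equation imposes $r+2$ independent linear conditions on $F$, while $v$ has only $r$ coordinates. If $v$ is a multiple of $u$, use $f_1(u)\neq0$. So $F$ is generically injective, and $\mathbb C(F)=\mathbb C(x)$.

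The first $d-1$ rows leave finitely many pairs $(F',\zeta')$, up to a change of basis. Let $\mathcal V'$ be the Zariski closure of the image of $F'+\zeta'$, and define $\mathcal V$ likewise for the true pair. These varieties are irreducible, with $\dim\mathcal V'\le r=\dim\mathcal V$. If $\mathcal V'\ne\mathcal V$, then $F(u_d)+\zeta\notin\mathcal V'$ for generic $u_d$. So only candidates with $\mathcal V'=\mathcal V$ survive the last row.

For such a candidate, $f_k+\zeta_k\mapsto f_k'+\zeta_k'$ defines an isomorphism $\mathbb C[F]\to\mathbb C[F']$. It extends to an embedding of $\mathbb C(x)=\mathbb C(F)$ into $\mathbb C(x)$. The images $\phi_1,\dots,\phi_r$ of the coordinates are integral over $\mathbb C[F']\subset\mathbb C[x]$, so they are polynomials. They are algebraically independent and satisfy
$$F\circ\phi+\zeta=F'+\zeta'. \tag{5}$$

Let $\phi$ have degree $e$. Some $f_k$ does not vanish identically on the degree-$e$ part of $\phi$, so (5) gives $ke\le k$. Thus $\phi(x)=Ax+b$ with $A$ invertible. The linear terms of (5) for $k=2$ give $b=0$. Consequently $\zeta'=\zeta$ and $F'=F\circ A$.

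The candidate rows now satisfy $F(Au_i')=F(u_i)$. Hence $Au_i'=u_i$ for all $i$, and $S'=S$.

In both uniqueness arguments the exceptional parameters form a semialgebraic set, which is null by Fubini's theorem.

*Convergence.* By the law of the iterated logarithm, the true parameters, written in an orthonormal basis, are almost surely feasible in Algorithm 1 for all large $n$. The minimizers are therefore bounded. Each limit point matches all cumulants up to order $\ell$, so its column space is $S$.

Near a limit point, change basis so that $r$ suitable rows form the identity. By F1 and Lemma 4, the differential of $\Psi$ is injective in these coordinates. Locally, the subspace error is thus bounded by a constant times the error in $\Psi$, which is at most $2(\log n)/\sqrt n$. The set of limit points is compact, so one constant suffices. This proves Theorems 1(iii) and 2(ii). ∎

### C. The lower bounds

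Let $\Upsilon$ partition the rows into $B\ge2$ sets of size $m$, where $1\le m\le r/2$. Denote the corresponding blocks of $\mathbf U$ by $\mathbf U_b$. Consider the linear map
$$R_k(\mathbf U):\ M\in P_k\ \longmapsto\ \big(M(\mathbf U_b^{\mathsf T}t)\big)_{b\le B}.$$
Let $e_k$ be the codimension of its image among the $B$-tuples of forms of degree $k$ in $t$, for generic $\mathbf U$. It is the same over $\mathbb R$ and $\mathbb C$.

**Lemma 5.** *If $\sum_{k\ge1}e_k<r(d-r)$, then the conclusions of Theorem 1(i) hold.*

*Proof.* We work over $\mathbb R$. We write $\pi_\#$ for the pushforward by a map $\pi$, and identify measures with their densities.

*Step 1: matching moments.* Fix any $H\ge B$ and let $M_k(u)=\mathbb E\langle u,\theta\rangle^k$. Near a generic point, the map
$$(\mathbf U,M_1,\dots,M_H)\longmapsto(R_k(\mathbf U)M_k)_{k\le H}$$
has constant rank. Its level set is a manifold of dimension at least
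$$dr+\sum_{k\le H}(\dim\ker R_k-e_k)>r^2+\sum_{k\le H}\dim\ker R_k.$$
The right side bounds the dimension of the tangent vectors that keep the column space fixed. Thus the column space has nonzero derivative along the level set.

Parametrize the level set by $(\mathbf U(s),M(s))$, with the true point at $s=0$. Given a regular $\mu$, we construct for all small $s$ a regular law $\mu_s$ that has moments $M(s)$ and satisfies
$$\mathbf U_b(s)_\#\mu_s=(\mathbf U_b)_\#\mu\quad\text{for every }b. \tag{6}$$
Call a family of smooth functions *small in* an open set if it is supported in a fixed compact subset and tends to zero, with all derivatives, as $s\to0$.

*Step 2: matching near the boundary.* Let $\mathcal K$ be the support of $\mu$, and let $O_b$ be the interior of $\mathbf U_b\mathcal K$. The set $\Sigma_b=\{\theta\in\mathcal K:\mathbf U_b\theta\notin O_b\}$ consists of the boundary points whose normal lies in the row space of $\mathbf U_b$. Any two generic blocks together have rank $2m$, so these compact sets are disjoint.

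Choose smooth cutoffs $\chi_b$ with disjoint compact supports, equal to one near $\Sigma_b$. With $\dagger$ denoting the pseudoinverse, put
$$\Phi_s(\theta)=\theta+\sum_b\chi_b(\theta)\,\mathbf U_b(s)^\dagger\big(\mathbf U_b-\mathbf U_b(s)\big)\theta.$$
As $s\to0$, this map tends to the identity with all derivatives. So $\nu_s=(\Phi_s)_\#\mu$ is regular for small $s$. Also $\mathbf U_b(s)\Phi_s=\mathbf U_b$ on a fixed neighborhood of $\Sigma_b$.

We claim that $g_b=(\mathbf U_b)_\#\mu-\mathbf U_b(s)_\#\nu_s$ is small in $O_b$. Split $\mu$ using a smooth cutoff supported in that neighborhood and equal to one near $\Sigma_b$. The part inside contributes nothing to $g_b$. On the support of the remainder, both $\mathbf U_b$ and its restriction to $\partial\mathcal K$ are submersions. Locally, $\mathbf U_b(s)\Phi_s$ therefore extends to a coordinate system that depends smoothly on $s$ and, at boundary points, includes a defining function of $\mathcal K$.

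Using a partition of unity and integrating out the other coordinates shows that $g_b$ is jointly smooth in $s$ and its argument. It vanishes at $s=0$, and its support stays in a compact subset of $O_b$. This proves the claim.

*Step 3: removing low moments.* Choose $h_0$, a fixed nonnegative bump function in $\operatorname{int}\mathcal K$ times a polynomial of degree at most $H$, so that $\nu_s+h_0$ has mass one and moments $M(s)$. The coefficients solve a fixed positive definite linear system whose right side tends to zero. So $h_0$ is small in $\operatorname{int}\mathcal K$.

Replace $g_b$ by $g_b-\mathbf U_b(s)_\#h_0$. It is still small in $O_b$, and by Step 1 its moments of orders $0,\dots,H$ vanish. It follows that
$$g_b=\sum_{|\alpha|=B-1}\partial^\alpha G_\alpha,\qquad G_\alpha\text{ small in }O_b. \tag{7}$$

To prove (7), consider a signed measure $\lambda$ on a fixed compact convex set, whose moments of order below $B-1$ vanish. Taylor's formula with integral remainder, applied to test functions, gives $\lambda=\sum_{|\alpha|=B-1}\partial^\alpha\lambda_\alpha$. The measures $\lambda_\alpha$ live on the same set and have total variation $O(\|\lambda\|)$.

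Apply this to $g_b$, obtaining measures $\lambda_\alpha$. Apply it also to $\delta_0-\psi$, obtaining measures $\kappa_\alpha$, where $\psi$ is a fixed smooth function with sufficiently small support and the same moments as $\delta_0$ up to order $B$. Then $G_\alpha=\psi*\lambda_\alpha+\kappa_\alpha*g_b$ satisfies (7).

*Step 4: correcting one block at a time.* Fix $b$. Choose a smooth $\beta\ge0$, compactly supported in $\operatorname{int}\mathcal K$, such that $(\mathbf U_b)_\#\beta$ is positive on a compact set containing the supports of all the $G_\alpha$. Then
$$\tilde G_\alpha(\theta)=\beta(\theta)\,\frac{G_\alpha}{\mathbf U_b(s)_\#\beta}\big(\mathbf U_b(s)\theta\big)$$
is small in $\operatorname{int}\mathcal K$ and pushes forward to $G_\alpha$ under $\mathbf U_b(s)$.

For $c\ne b$ and $j\le m$, choose a vector $w_{c,j}$, continuous in $s$, that $\mathbf U_b(s)$ maps to the $j$th unit vector and $\mathbf U_c(s)$ maps to zero. Write $\partial^\alpha=\prod_{c\ne b}\partial_{j(\alpha,c)}$ and define
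$$h_b=\sum_\alpha\Big(\prod_{c\ne b}\partial_{w_{c,j(\alpha,c)}}\Big)\tilde G_\alpha.$$
For a surjective linear map $\pi$, we have $\pi_\#\partial_wh=\partial_{\pi w}\pi_\#h$. Hence $h_b$ pushes forward to $g_b$ on block $b$, and to zero on every other block.

The measure $\mu_s=\nu_s+h_0+\sum_bh_b$ satisfies (6). The corrections are small in $\operatorname{int}\mathcal K$, and the density of $\nu_s$ is bounded below on their supports. Thus $\mu_s$ is a regular law for small $s$.

To ensure that $\mu_s$ has moments $M(s)$, run the proof of (7) with derivatives of order $H+1$, taking $\psi$ to match $\delta_0$ up to order $H$. This is allowed because the moments of $g_b$ vanish up to order $H$. Lift $B-1$ of the derivatives as above, and lift the others using any $w_{c,j}$. Then (6) still holds, and each $h_b$ has vanishing moments up to order $H$.

*Step 5: conclusion.* By (6) and induction over the columns, the observations of any adaptive algorithm have the same law for all small $s$. Meanwhile the column space takes infinitely many values.

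Finally, suppose an algorithm were consistent outside a null set of parameters. Take $H$ at least as large as the order that defines this set. The level sets of Step 1 locally form a smooth foliation. By Fubini's theorem, we can choose $(\mathbf U,\mu)$ outside the null set, with $\mu$ regular, such that $(\mathbf U(s),M(s))$ also avoids it for a.e. small $s$. Some such $s$ gives a different column space, and the algorithm cannot converge to both. ∎

*Proof of Theorem 1(i).* For $m=1$, each generic point imposes a new condition on $P_k$ until no forms remain, so $e_k=(d-p_k)_+$. The function
$$E(d)=\sum_{k\ge1}(d-p_k)_+-r(d-r)$$
is convex in the real variable $d$. We have $E(r)=0$ and $E(r+1)=1-r<0$, and (2) gives $E(D_r)=0$. Hence $E<0$ on $(r,D_r)$, and Lemma 5 applies. ∎

For larger blocks we need the following consequence of Green's restriction theorem [14]. We include a proof by the standard Borel-fixed argument.

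**Lemma 6.** *If $B\binom{m-1+k}{k}\le\binom{r-m+k}{k}$, then $e_k=0$.*

*Proof.* By duality, we must show that the symmetric powers $\operatorname{Sym}^kT_b$ of $B$ generic $m$-dimensional subspaces $T_b\subset\mathbb C^r$ form a direct sum. If they do not, the sum $\mathcal W$ of fewer than $B$ of them meets $\operatorname{Sym}^kT$ nontrivially for generic $m$-dimensional $T$, and hence for every such $T$.

The subspaces of dimension $\dim\mathcal W$ with this property form a closed, $GL_r$-invariant subset of a Grassmannian. By F3, one of them is fixed by all invertible upper triangular matrices. It is spanned by monomials in the standard basis $\varepsilon_1,\dots,\varepsilon_r$, and is closed under replacing a factor by one of lower index.

Taking $T=\operatorname{span}(\varepsilon_{r-m+1},\dots,\varepsilon_r)$ shows that it contains a monomial in these vectors. It therefore contains all monomials of degree $k$ in $\varepsilon_1,\dots,\varepsilon_{r-m+1}$. So $\dim\mathcal W\ge\binom{r-m+k}{k}$, which contradicts $\dim\mathcal W<B\binom{m-1+k}{k}$. ∎

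*Proof of Theorem 2(i).* The ratio $\binom{r-m+k}{k}/\binom{m-1+k}{k}$ increases with $k$, so Lemma 6 gives $e_k=0$ for $k\ge K$. By the minimality of $K$,
$$\sum_ke_k\le B\left[\binom{m+K-1}{m}-1\right]\le B(mr-1)=dr-B<r(d-r).$$
Now apply Lemma 5. ∎

*Proof of Corollary 1.* The first claim follows from Theorem 1. For fixed $m\ge2$, both $K$ and $L$ are asymptotic to $(m\cdot m!\cdot r)^{1/m}$. Moreover,
$$\log\binom{r+L}{L}=L\log\frac rL+O(L),\qquad\log\binom{r-m+K}{K}=K\log\frac rK+O(K),$$
while $\log\binom{m-1+K}{K}=O(\log r)$. The upper limit on $B$ in Theorem 2(i) exceeds $r^2$ for large $r$. Taking $B$ maximal, the two parts of Theorem 2 give matching asymptotics. ∎

## V. Examples

For a known noise law and one entry per column, Theorem 1 gives the following values.

| Rank $r$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Not recoverable for $r<d\le$ | 4 | 22 | 96 | 382 | 1482 |
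| Finitely many candidates at $d=$ | 5 | 23 | 97 | 383 | 1483 |
| Recoverable for $d\ge$ | 6 | 24 | 98 | 384 | 1484 |

The count is easy to see for $r=2$ and $d=5$. The vectors of first, second and third entrywise moments of a noiseless column lie in spaces of dimensions $2$, $3$ and $4$, all determined by $S$. This gives $3+2+1=6$ equations, and a plane in $\mathbb R^5$ has six degrees of freedom.

Now take $r=2$ and $d=6$, and allow only two disjoint sets of three rows. The condition of [1] fails, since it requires four distinct sets of size three. Nevertheless, for a known noise law and a.e. $(\mathbf U,\mu)$, Algorithm 1 recovers $S$. Every observed column can then be completed on the three rows that it never shows.

## VI. Conclusions

For generic i.i.d. columns, the overlap condition and the $r+1$ entries per column required in [1] are both unnecessary for subspace recovery once there are enough rows. With one entry per column and a known noise law, the threshold is $\lceil D_r\rceil$ or $\lceil D_r\rceil+1$. Uniqueness at $d=\lceil D_r\rceil$ remains open, as do the exact threshold for fixed $m\ge2$ and the dependence of the number of columns on $r$.
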